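# The Smallest SDP for Overcomplete ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Podosinnikova et al. (2019) extract a mixing component in overcomplete ICA by maximizing a random linear function over $p\times p$ positive semi-definite matrices. They conjectured that this works for up to $k=p^2/4$ sources. We determine how large *any* semi-definite program (SDP) with a Gaussian objective must be to do this. For every mixing matrix with nearly orthogonal atoms, every relaxation needs matrices of size at least $(1-o(1))\,k/(8\log k)$, even if it is designed with full knowledge of that matrix. The original program attains this bound, including the constant, for random mixing matrices. Reaching $p^2/4$ random sources therefore requires size of order at least $p^2/\log p$. The lower bound comes from a general inequality for positive semi-definite (psd) rank, proved with a matrix supermartingale. We also obtain the asymptotic psd rank of a wide random nonnegative matrix. With $k$ rows and bounded i.i.d. entries distributed as $y$, it is $(1+o(1))\,k\operatorname{var}(\sqrt y)/\mathbb E y$.

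## 1 Introduction

In *overcomplete independent component analysis (ICA)* one observes $x=D\alpha\in\mathbb R^p$, where $\alpha$ has $k>p$ independent coordinates. The goal is to find the unit columns $d_1,\dots,d_k$ of $D$. Derivatives of the cumulant generating function give access to the subspace
$$W=\operatorname{Span}\{d_1d_1^\top,\dots,d_kd_k^\top\},$$
and it remains to locate the *atoms* $d_id_i^\top$ in $W$. The FOOBI algorithm (De Lathauwer et al., 2007) does so with fourth-order tensors. Podosinnikova et al. (2019) proposed to use only $p\times p$ matrices, drawing a random matrix $G$ and solving
$$\text{maximize }\langle G,B\rangle\quad\text{subject to}\quad B\in W,\quad \operatorname{Tr}B=1,\quad B\succeq0. \tag{1}$$
For random $d_i$ and a random rank-one $G$, they proved that the maximizer is an atom when $k<(2-\varepsilon)p\log p$. From experiments with Gaussian $G$, they conjectured recovery up to $k=p^2/4$.

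The feasible set of (1) contains the simplex whose vertices are the atoms. The conjecture thus says that an SDP of size about $2\sqrt k$ can imitate a simplex with $k$ vertices in most directions. Counting dimensions allows this. We ask whether any SDP achieves it, and what the smallest possible size is.

One reason to believe the conjecture was its resemblance to the ellipsoid fitting conjecture (Saunderson et al., 2013). The threshold $p^2/4$ for that problem is now proved (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). Replica computations predict that it moves when the norms of the points fluctuate differently (Maillard and Kunisky, 2024). These works study specific random programs and do not limit what other programs can do.

Lower bounds against all programs are governed by psd rank (Fiorini et al., 2012; Gouveia et al., 2013; see Fawzi et al., 2015). Strong bounds are known for polytopes from hard combinatorial problems (Lee et al., 2015; Kothari and Lin, 2026). Random instances and random objectives have been studied for linear programs (Braun et al., 2016; Fawzi, 2021; Ghosh, 2026). Closest to our method are the bounds of Lee et al. (2017), which use fidelities between pairs of columns of a nonnegative matrix. For a simplex with a Gaussian objective these fidelities are typically close to one, and we know of no earlier bound beyond the order $\sqrt k$ given by dimension.

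Our contributions are as follows. (a) We prove a lower bound on psd rank that adds up over the rows of a matrix (Theorem 2.2). (b) We deduce a bound for every mixing matrix and every relaxation (Theorem 2.3), and show that (1) meets it (Theorem 2.5). (c) We find the optimal size for other random objectives, and the psd rank of wide random matrices (Section 3). The proofs are in the appendices.

## 2 The Smallest SDP for Overcomplete ICA

### 2.1 Overview

Let $a_1,\dots,a_k$ be vectors in a Euclidean space, again called **atoms**. In ICA, $a_i=d_id_i^\top\in\mathbb R^{p\times p}$. A **relaxation of size $q$** is a set
$$\mathcal K=\{\pi(B): B\in\mathcal L,\ B\succeq0\}$$
that contains every atom. Here $\mathcal L$ is an affine space of symmetric $q\times q$ matrices and $\pi$ is an affine map. Linear equations are free of charge, and each linear inequality counts as a diagonal entry. Program (1) has size $p$.

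An objective $G$ has **scores** $c_i=\langle G,a_i\rangle$ and value $\operatorname{val}(G)=\sup_{a\in\mathcal K}\langle G,a\rangle$. The relaxation is **exact** at $G$ if $\operatorname{val}(G)=\max_ic_i$, that is, if some atom is a maximizer.

Step I bounds the size of every relaxation that is often exact. Step II constructs relaxations that meet the bound.

### 2.2 Assumptions

**Assumption 2.1.** The atoms have unit norm and are linearly independent.

**Assumption 2.2.** The relaxation may depend arbitrarily on the atoms, but it is fixed before $G$ is drawn. In Section 2, $G$ is standard Gaussian and independent of the atoms.

We measure linear independence by
$$\kappa=\sum_{i=1}^k\delta_i^2,\qquad \delta_i=\operatorname{dist}\big(a_i,\operatorname{Span}\{a_1,\dots,a_{i-1}\}\big).$$
We call the atoms *nearly orthogonal* if $\kappa=(1-o(1))k$. For independent uniform unit vectors $d_i$ and $p\le k\le p(p+1)/2$, Appendix C.1 shows that with high probability
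$$\kappa\ge k\,\big(1-k/p^2-o(1)\big). \tag{2}$$
"High probability" means probability tending to one. "Very high probability" means that the failure probability decays faster than every power of $p$. Logarithms are natural.

### 2.3 Step I: A Bound for All Programs

For psd matrices $B_1,\dots,B_k$ of size $q$, define the **cone of size $q$**
$$\mathcal Y=\big\{(\langle Z,B_1\rangle,\dots,\langle Z,B_k\rangle):Z\succeq0\big\}\subseteq\mathbb R_+^k.$$
The next lemma is the standard passage from relaxations to factorizations (Fiorini et al., 2012; Gouveia et al., 2013).

**Lemma 2.1.** *For every relaxation of size $q$ there is a cone $\mathcal Y$ of size at most $q+1$ such that, for all $G$ and $h$, $\operatorname{val}(G)\le h$ implies $(h-c_i)_{i\le k}\in\mathcal Y$.*

**The Variance Inequality.** Our main tool limits how unpredictable a random element of such a cone can be.

**Theorem 2.2.** *Let $y$ be an integrable random vector in a cone of size $q$, defined by real symmetric or complex Hermitian matrices. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$ be any filtration, and put*
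$$\hat y_i=\mathbb E[y_i\mid\mathcal F_i],\qquad \sigma_i=\mathbb E\Big[\operatorname{var}\big(\sqrt{\hat y_i}\,\big|\,\mathcal F_{i-1}\big)^{1/2}\Big].$$
*Then, with the convention $0/0=0$,*
$$q\ \ge\ \sum_{i=1}^k\frac{\sigma_i^2}{\mathbb Ey_i}.$$
*In particular, if the $y_i$ are independent, then $q\ge\sum_i\operatorname{var}(\sqrt{y_i})/\mathbb Ey_i$.*

**Intuition.** Suppose that the $y_i$ are positive and i.i.d. with mean one, and let $\eta=\operatorname{var}(\sqrt{y_i})$. We reweight the $B_i$ one at a time.

> **Algorithm 1: Reweighting**
> 1. Start from $M=\sum_iB_i$.
> 2. For $i=1,\dots,k$: compute $\rho_i=\operatorname{Tr}(B_iM^{-1})$, reveal $\xi_i=\sqrt{y_i}/\mathbb E\sqrt{y_i}$, and add $(\xi_i^{-1}-1)B_i/\rho_i$ to $M$.
> 3. Output $M$.

The matrix $M$ stays positive definite, and $M^{-1}$ is a supermartingale. Hence $\sum_i\mathbb E\rho_i\le q$. If $y_i=\langle Z,B_i\rangle$, the output satisfies
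$$0\le\mathbb E\langle Z,M\rangle=k-\eta\sum_i\mathbb E\rho_i^{-1}\le k-\eta k^2/q,$$
so $q\ge\eta k$. Tracking an inverse under successive updates is the barrier method of Batson et al. (2012), developed for random updates by Srivastava and Vershynin (2013) and Marcus et al. (2015). The update above is chosen to lose nothing in the constant.

**Gaussian Objectives.** We apply Theorem 2.2 conditionally on the event that the value is small.

**Theorem 2.3.** *For each $\varepsilon\in(0,1)$ there is $\tau>0$ with the following property. For any atoms and any relaxation of size $q$, let*
$$h=\frac{1-\varepsilon}{2}\sqrt{\frac{\kappa}{q+1}}.$$
*If $h\ge1/\tau$, then*
$$\Pr[\operatorname{val}(G)\le h]\le e^{-\tau h^2},\qquad \Pr[\text{exact at }G]\le e^{-\tau h^2}+ke^{-h^2/2}.$$
*Thus, as $k\to\infty$, a relaxation that is exact with probability bounded away from zero satisfies*
$$q+1\ge(1-o(1))\frac{\kappa}{8\log k}.$$

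### 2.4 Step II: A Program That Meets the Bound

**Fitting Prescribed Values.** For nonzero $y\in\mathbb R_+^k$, define
$$H(y)=\min_{s}\sum_i(1-s\sqrt{y_i})^2=k-\frac{(\sum_i\sqrt{y_i})^2}{\sum_iy_i}.$$
This is the empirical version of $k\operatorname{var}(\sqrt y)/\mathbb Ey$. A random rank-one cone contains $y$ once its size slightly exceeds $H(y)$.

**Proposition 2.4.** *Fix $\varepsilon\in(0,1)$ and $A\ge1$, and put $L=(\log p)^A$. Let $k\le Lp$. Let $y\neq0$ be deterministic, with entries in $\{0\}\cup[1/L,L]$ and $H(y)\le(1-\varepsilon)p$. Draw $x_1,\dots,x_k$ independently from $\mathcal N(0,I_p/p)$. With very high probability, every $y'$ that has the same support as $y$ and satisfies $\|y'-y\|_\infty\le p^{-1/4}$ can be written as $y'_i=x_i^\top Zx_i$ with $Z\succeq0$. The probability bound is uniform in $y$.*

**Phase Transition.** The two steps together give the following.

**Theorem 2.5.** *Fix $\varepsilon>0$. Let $d_1,\dots,d_k$ be independent uniform unit vectors, with $p\le k\le p(p+1)/2$ and $p\to\infty$.*

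*(a) If $k\le(8-\varepsilon)p\log p$, then with high probability the atom with the largest score is the unique maximizer of (1).*

*(b) If $k\ge(8+\varepsilon)p\log p$, then with high probability over $D$, every relaxation of size $p$ is exact with probability at most $e^{-\tau k/p}$, where $\tau=\tau(\varepsilon)>0$.*

*(c) If $k=\lfloor p^2/4\rfloor$, then with high probability over $D$, every relaxation that is exact with probability at least $1/2$ has size at least $(3/256-o(1))\,p^2/\log p$.*

So (1) is asymptotically the best program of its size, and no program of that size has the conjectured threshold. At $k=p^2/4$, resampling $G$ takes exponentially many trials in $p$ to produce an atom. The experiments behind the conjecture used $p\le50$. They could not show this limit, since $8p\log p>p^2/4$ for $2\le p\le160$.

## 3 Other Random Models

For a bounded, nonnegative and nonconstant random variable $y$, write
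$$\eta(y)=\frac{\operatorname{var}(\sqrt y)}{\mathbb Ey}\in(0,1).$$

### 3.1 Independent Scores

Take the standard basis of $\mathbb R^k$ as the atoms, and let the scores be i.i.d. copies of a variable $c$. Let $q^*(k)$ be the least size of a relaxation that is exact with probability at least $1/2$.

**Theorem 3.1.** *(a) If $c$ is standard Gaussian, then $q^*(k)=(1+o(1))\,k/(8\log k)$.*

*(b) If $c$ is bounded and nonconstant with essential supremum $\bar c$, then $q^*(k)=(\eta(\bar c-c)+o(1))\,k$.*

Table 1 compares these sizes with the worst case, which is the psd rank of the identity matrix (Fawzi et al., 2015).

| Objectives | Smallest size, to leading order |
|---|---|
| All objectives | $k$ |
| Random signs | $k/2$ |
| Uniform on an interval | $k/9$ |
| Gaussian | $k/(8\log k)$ |

*Table 1: The size of an SDP that finds the largest of $k$ scores.*

### 3.2 The PSD Rank of a Random Matrix

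The psd rank of a nonnegative matrix $Y$ is the least $q$ such that $Y_{ij}=\langle B_i,Z_j\rangle$ for psd matrices $B_i,Z_j$ of size $q$. Both families may now depend on all of $Y$. For a wide random matrix, this freedom does not change the leading order.

**Theorem 3.2.** *Let $Y$ be a $k\times N$ matrix of i.i.d. copies of a bounded, nonnegative, nonconstant variable $y$. Suppose that $k\to\infty$, $N/k\to\infty$ and $N\le k^{O(1)}$. Then, for both the real and the complex psd rank,*
$$\frac{\operatorname{rank}_{\rm psd}Y}{k}\longrightarrow 1-\frac{(\mathbb E\sqrt y)^2}{\mathbb Ey}\qquad\text{in probability.}$$

For example, entries uniform on $[0,1]$ give psd rank $(1/9+o(1))k$.

## 4 Conclusion

Semi-definite programming compresses a simplex under Gaussian objectives by a factor of $8\log k$, and program (1) achieves this factor. Our lower bound is not a hardness result for ICA. It does not cover objectives computed from $W$ or from earlier solutions, nor the rank-one objectives in the theorem of Podosinnikova et al. (2019). It shows that a $p\times p$ relaxation can go substantially further on random dictionaries only if the objective changes.

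## Appendix A: The Lower Bounds

### A.1 Proof of Lemma 2.1

Choose psd matrices $B_i\in\mathcal L$ with $\pi(B_i)=a_i$. If $\sum_i\beta_i=1$ and $\sum_i\beta_iB_i\succeq0$, then $\sum_i\beta_ia_i\in\mathcal K$. Therefore
$$h':=\sup\Big\{c^\top\beta:\ \sum_i\beta_i=1,\ \sum_i\beta_iB_i\succeq0\Big\}\le\operatorname{val}(G)\le h.$$
Restrict the $B_i$ to the range of $\sum_iB_i$. The uniform vector $\beta$ is then strictly feasible. By strong duality there is $Z\succeq0$ with $h'-c_i=\langle Z,B_i\rangle$ for all $i$. Hence $h-c_i=\langle Z\oplus(h-h'),\,B_i\oplus1\rangle$. ∎

### A.2 Proof of Theorem 2.2

Restricting to the range of $\sum_iB_i$ does not increase $q$, so assume that this sum is positive definite. Fix weights $w_i>0$ and a number $\varepsilon>0$. Put
$$b_i=\mathbb E\big[\sqrt{\hat y_i}\mid\mathcal F_{i-1}\big],\qquad v_i=\mathbb E[\hat y_i\mid\mathcal F_{i-1}]-b_i^2,\qquad \xi_i=\frac{\sqrt{\hat y_i}+\varepsilon^2}{b_i+\varepsilon^2}.$$
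Then $\sigma_i=\mathbb E\sqrt{v_i}$, $\xi_i>0$ and $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=1$. Starting from $M_0=\sum_iw_iB_i$, define
$$\rho_i=\operatorname{Tr}(B_iM_{i-1}^{-1})+\varepsilon,\qquad M_i=M_{i-1}+\frac{\xi_i^{-1}-1}{\rho_i}B_i.$$
Thus $M_i$ is $\mathcal F_i$-measurable and $\rho_i$ is $\mathcal F_{i-1}$-measurable.

**The inverse is a supermartingale.** Suppose that $M_{i-1}\succ0$. The matrix $C_i=M_{i-1}^{-1/2}B_iM_{i-1}^{-1/2}/\rho_i$ is psd with trace at most one, so its eigenvalues lie in $[0,1]$. It follows that
$$M_i=M_{i-1}^{1/2}\,(I-C_i+\xi_i^{-1}C_i)\,M_{i-1}^{1/2}\succ0.$$
For $\beta\in[0,1]$ and $\xi>0$, convexity of $1/x$ gives $(1-\beta+\beta/\xi)^{-1}\le1-\beta+\beta\xi$. Applying this to each eigenvalue of $C_i$ gives
$$M_i^{-1}\preceq M_{i-1}^{-1/2}\,(I-C_i+\xi_iC_i)\,M_{i-1}^{-1/2}.$$
Hence $\mathbb E[M_i^{-1}\mid\mathcal F_{i-1}]\preceq M_{i-1}^{-1}$, and by induction $\mathbb EM_i^{-1}\preceq M_0^{-1}$. Consequently,
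$$\sum_iw_i\,\mathbb E\rho_i\le\sum_iw_i\operatorname{Tr}(B_iM_0^{-1})+\varepsilon\sum_iw_i=q+\varepsilon\sum_iw_i. \tag{3}$$

**Pairing with $y$.** At each outcome, $y_i=\langle Z,B_i\rangle$ for some $Z\succeq0$. Therefore
$$0\le\langle Z,M_k\rangle=\sum_iw_iy_i+\sum_i\Big(\frac{y_i}{\xi_i\rho_i}-\frac{y_i}{\rho_i}\Big).$$
Condition first on $\mathcal F_i$ and then on $\mathcal F_{i-1}$. Since $\hat y_i/\xi_i\le\sqrt{\hat y_i}\,(b_i+\varepsilon^2)$, we obtain
$$\mathbb E\frac{y_i}{\xi_i\rho_i}\le\mathbb E\frac{b_i^2+\varepsilon^2b_i}{\rho_i},\qquad \mathbb E\frac{y_i}{\rho_i}=\mathbb E\frac{b_i^2+v_i}{\rho_i}.$$
All these expectations are finite because $\rho_i\ge\varepsilon$. It follows that
$$\sum_i\mathbb E\frac{v_i}{\rho_i}\le\sum_iw_i\,\mathbb Ey_i+\varepsilon\sum_i\mathbb Eb_i. \tag{4}$$

By Cauchy–Schwarz, $(\sum_i\sqrt{w_i}\,\sigma_i)^2$ is at most the product of the left sides of (3) and (4). Letting $\varepsilon\to0$ gives
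$$\Big(\sum_i\sqrt{w_i}\,\sigma_i\Big)^2\le q\sum_iw_i\,\mathbb Ey_i. \tag{5}$$
By continuity, (5) holds for all $w_i\ge0$. The choice $\sqrt{w_i}=\sigma_i/\mathbb Ey_i$ proves the theorem. ∎

### A.3 Conditioning

We use the following observation, as in Marton (1986). Let $g_1,\dots,g_k$ be i.i.d. with law $\mu$, and let $\mathcal F_i$ be generated by the first $i$ of them. For an event $\mathcal A$, put $\nu=\Pr[\,\cdot\mid\mathcal A]$. Let $t_i$ be the total variation distance between $\mu$ and the law of $g_i$ given $\mathcal F_{i-1}$ under $\nu$. Pinsker's inequality and the chain rule for relative entropy give
$$\sum_i\mathbb E_\nu t_i^2\le\tfrac12\log\frac1{\Pr[\mathcal A]}. \tag{6}$$

### A.4 Proof of Theorem 2.3

In this proof $o(1)$ denotes a quantity that depends only on $\tau\in(0,1)$ and vanishes as $\tau\to0$.

By Gram–Schmidt, $c_i=m_i+\delta_ig_i$, where the $g_i$ are independent standard Gaussians and $m_i$ is linear in $g_1,\dots,g_{i-1}$. Suppose that $\mathcal A=\{\operatorname{val}(G)\le h\}$ has probability greater than $e^{-\tau h^2}$. Define $\nu$, $\mathcal F_i$ and $t_i$ as in A.3. Under $\nu$, the vector $y=(h-c_i)_i$ lies in the cone of Lemma 2.1.

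If $X$ is $c_i$ or $m_i$, then under $\Pr$ it is a centered Gaussian with variance at most one. Jensen's inequality gives
$$\exp(\mathbb E_\nu X^2/4)\le\mathbb E_\nu e^{X^2/4}\le\sqrt2\,e^{\tau h^2}.$$
Since $\tau h^2\ge1$, this yields $\mathbb E_\nu X^2\le6\tau h^2$. In particular, $\mathbb E_\nu y_i\le(1+o(1))h$. Also, (6) and $h^2\le\kappa$ give $\sum_i\delta_i^2\,\mathbb E_\nu t_i^2\le\tau\kappa$.

Consider the events $\mathcal G_i=\{t_i\le\tau^{1/4},\ |m_i|\le\tau^{1/4}h\}\in\mathcal F_{i-1}$. By Markov's inequality,
$$\sum_i\delta_i^2\,\nu(\mathcal G_i)\ge(1-7\sqrt\tau)\kappa. \tag{7}$$

Condition on a past in $\mathcal G_i$, and put $R=\tau^{-1/16}$. Let $g,g'$ be independent draws from the conditional law of $g_i$, and let $y,y'\ge0$ be the resulting values of $y_i$. If $|g|,|g'|\le R$, then $y,y'\le(1+2\tau^{1/4})h$. Hence
$$\operatorname{var}_\nu(\sqrt{y_i}\mid\mathcal F_{i-1})=\tfrac12\mathbb E\big(\sqrt y-\sqrt{y'}\big)^2\ge\frac{\delta_i^2\;\mathbb E\big[(g-g')^2\mathbf 1_{|g|,|g'|\le R}\big]}{8(1+2\tau^{1/4})h}.$$
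The last expectation differs by at most $8R^2t_i\le8\tau^{1/8}$ from its value for standard Gaussians, which is $2-o(1)$. So on $\mathcal G_i$ the conditional variance is at least $(1-o(1))\delta_i^2/(4h)$. With (7), this gives
$$\sum_i\delta_i\sigma_i\ge(1-o(1))\frac{\kappa}{2\sqrt h}.$$
Now apply (5) under $\nu$ with $w_i=\delta_i^2$:
$$q+1\ge(1-o(1))\frac{\kappa}{4h^2}=(1-o(1))\frac{q+1}{(1-\varepsilon)^2}.$$
This is false when $\tau$ is small enough in terms of $\varepsilon$, which proves the first bound.

Exactness implies that $\operatorname{val}(G)\le h$ or $\max_ic_i>h$. The latter event has probability at most $ke^{-h^2/2}$, which proves the second bound. Finally, suppose that $\kappa\ge(8+\varepsilon')(q+1)\log k$ for a fixed $\varepsilon'>0$. For $\varepsilon$ small enough, $h^2/2$ exceeds $\log k$ by a constant factor. For large $k$ we then have
$$\Pr[\text{exact at }G]\le e^{-\tau'\kappa/(q+1)},\qquad \tau'=\tau'(\varepsilon')>0. \tag{8}$$
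This proves the last assertion. ∎

### A.5 Bounded Independent Coordinates

**Lemma A.1.** *Let $y$ have i.i.d. nonconstant coordinates in $[0,1]$, and put $\eta=\eta(y_1)$. For each $\varepsilon>0$ there is $\tau>0$, depending only on $\varepsilon$ and the law of $y_1$, such that every real or complex cone $\mathcal Y$ of size $q\le(\eta-\varepsilon)k$ satisfies*
$$\Pr[\operatorname{dist}_{\ell_1}(y,\mathcal Y)\le\tau k]\le e^{-\tau k}.$$

*Proof.* Suppose that the event has larger probability, and condition on it as in A.3, with $g_i=y_i$. Using a countable dense subset of $\mathcal Y$, choose a measurable $y'\in\mathcal Y$ with $\|y'-y\|_1\le2\tau k$. Put $\hat y_i=\mathbb E_\nu[y_i'\mid\mathcal F_i]$. Since $y_i$ is $\mathcal F_i$-measurable, and by (6),
$$\sum_i\mathbb E_\nu|\hat y_i-y_i|\le2\tau k,\qquad\sum_i\mathbb E_\nu t_i\le\sqrt\tau\,k.$$

Let $s^2=\operatorname{var}(\sqrt{y_1})$ and $m=\mathbb Ey_1$ under the original law. Under $\nu$, the conditional variance of $\sqrt{y_i}$ is at least $s^2-3t_i$. Moreover, $(\sqrt{\hat y_i}-\sqrt{y_i})^2\le|\hat y_i-y_i|$. The triangle inequality for standard deviations and Jensen's inequality therefore give, for the vector $y'$,
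$$\frac1k\sum_i\sigma_i\ge s-\sqrt3\,\tau^{1/4}-\sqrt{2\tau},\qquad \frac1k\sum_i\mathbb E_\nu y_i'\le m+\sqrt\tau+2\tau.$$
By (5) with $w_i=1$, the ratio $q/k$ is at least a quantity that tends to $s^2/m=\eta$ as $\tau\to0$. This is a contradiction for small $\tau$. ∎

## Appendix B: The Construction

### B.1 Proof of Proposition 2.4

All estimates below hold with very high probability, simultaneously for all indices. The notation $\tilde O$ hides fixed powers of $\log p$. A positive quantity is *moderate* if both it and its inverse are $\tilde O(1)$.

Let $X$ be the matrix with rows $x_i^\top$. We use the standard bounds $\|X\|=\tilde O(1)$ and
$$x_i^\top Qx_i=\operatorname{Tr}Q/p+\tilde O(\|Q\|\,p^{-1/2})\quad\text{for $Q$ independent of $x_i$.} \tag{9}$$

**Zero entries.** Suppose that $y$ has $n_0$ zero entries. By Cauchy–Schwarz, $n_0\le H(y)$. Project the other $x_i$ onto the orthogonal complement of the $n_0$ vectors with $y_i=0$, and seek $Z$ supported on that complement. Its dimension is $p'=p-n_0\ge\varepsilon p$, and the projected vectors are independent isotropic Gaussians. The remaining entries of $y$ have $H$-value $H(y)-n_0\le(1-\varepsilon)p'$. After rescaling and increasing $A$, we may therefore assume that all $y_i\in[1/L,L]$.

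**The candidate.** Put
$$s=\frac{\sum_i\sqrt{y_i}}{\sum_iy_i},\qquad u_i=s\sqrt{y_i},\qquad\lambda_i=\frac1{u_i}-1,\qquad t=1-\frac{H(y)}p.$$
Then $u_i\in[1/L,L]$ and $\sum_i(1-u_i)=\sum_i(1-u_i)^2=H(y)$. Define
$$M=tI+\sum_i\lambda_ix_ix_i^\top,\qquad M_{(i)}=M-\lambda_ix_ix_i^\top.$$
We will show that a multiple of $M^{-2}$ nearly fits $y$. For $z>\max(0,-\min_i\lambda_i)$, let
$$F(z)=t-z+\frac1p\sum_i\frac{z\lambda_i}{z+\lambda_i},\qquad\text{so that}\qquad F'(z)=-1+\frac1p\sum_i\frac{\lambda_i^2}{(z+\lambda_i)^2}.$$
The function $F$ is concave, with $F(1)=0$ and $F'(1)=-1+H(y)/p\le-\varepsilon$. Put $z_0=1-\varepsilon/(8L)$. For $z\ge z_0$ we have $z+\lambda_i\ge(1-\varepsilon/8)(1+\lambda_i)$. Hence
$$F'\le-\varepsilon/2\ \text{ on }[z_0,\infty),\qquad F(z_0)\ge\zeta:=\frac{\varepsilon^2}{16L}. \tag{10}$$

**The spectrum of $M$.** We use the comparison theorem of Gordon (1985). Let $P_{\alpha\beta}$ and $Q_{\alpha\beta}$ be centered Gaussian arrays. Suppose that their covariances agree whenever the first indices agree, and that those of $P$ are at least those of $Q$ otherwise. Then $\min_\alpha\max_\beta(P_{\alpha\beta}-\theta_{\alpha\beta})$ stochastically dominates the same expression for $Q$, for any constants $\theta_{\alpha\beta}$. This extends by approximation to continuous processes on compact index sets.

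Let $\gamma\in\mathbb R$, $g\in\mathbb R^k$ and $g'\in\mathbb R^p$ have independent $\mathcal N(0,1/p)$ entries. Define
$$S=\Big\{w\in\mathbb R^k:\ \|w\|\le p,\ \ t+\sum_i\lambda_iw_i^2\le\zeta/2\Big\}.$$
We claim that $Xv\notin S$ for all unit vectors $v$, and may assume that $S$ is nonempty. Take $\alpha=(v,w)$ with $w\in S$, let $\beta$ range over the unit vectors of $\mathbb R^k$, and set
$$P_{\alpha\beta}=\beta^\top Xv+\gamma,\qquad Q_{\alpha\beta}=g^\top\beta+g'^\top v,\qquad\theta_{\alpha\beta}=\beta^\top w.$$
The covariances differ by $(1-v^\top\tilde v)(1-\beta^\top\tilde\beta)/p$, so the theorem applies. It shows that $\min_{v,w}\|Xv-w\|+\gamma$ stochastically dominates $\operatorname{dist}(g,S)-\|g'\|$.

Completing the square gives $\lambda_iw_i^2+z_0(w_i-g_i)^2\ge g_i^2\,z_0\lambda_i/(z_0+\lambda_i)$. Sum over $i$ and use concentration of the weighted sum of the $g_i^2$. For all $w\in S$ we obtain
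$$z_0\|w-g\|^2\ge z_0+F(z_0)-\zeta/2-\tilde O(p^{-1/2}).$$
Thus $\operatorname{dist}(g,S)^2\ge1+\zeta/3$. Since $\|g'\|=1+\tilde O(p^{-1/2})$ and $\gamma=\tilde O(p^{-1/2})$, the claim follows.

As $\|X\|\le p$, the claim gives $M\succeq(\zeta/2)I$. Dropping one summand changes $F(z_0)$ by $\tilde O(1/p)$, so the same argument applies to each $M_{(i)}$. These matrices also have norm $\tilde O(1)$, so all their eigenvalues are moderate.

**An approximate fit.** This is a leave-one-out computation, as in Silverstein and Bai (1995). Put $m=\operatorname{Tr}M^{-1}/p$ and $m_2=\operatorname{Tr}M^{-2}/p$. By interlacing, replacing $M$ with $M_{(i)}$ changes each trace by $\tilde O(1)$. So (9) gives
$$r_i:=x_i^\top M_{(i)}^{-1}x_i=m+\tilde O(p^{-1/2}),\qquad x_i^\top M_{(i)}^{-2}x_i=m_2+\tilde O(p^{-1/2}).$$
By the Sherman–Morrison formula, $M^{-1}x_i=M_{(i)}^{-1}x_i/(1+\lambda_ir_i)$. In particular, $1+\lambda_ir_i=r_i/(x_i^\top M^{-1}x_i)$ is positive and moderate, and hence so is $1+\lambda_im$. Thus $z=1/m$ lies in the domain of $F$, and
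$$x_i^\top M^{-1}x_i=\frac m{1+\lambda_im}+\tilde O(p^{-1/2}),\qquad x_i^\top M^{-2}x_i=\frac{m_2}{(1+\lambda_im)^2}+\tilde O(p^{-1/2}). \tag{11}$$
Substituting (11) into $\operatorname{Tr}(MM^{-1})=p$ and $\operatorname{Tr}(MM^{-2})=pm$ gives
$$F(z)=\tilde O(p^{-1/2}),\qquad F(z)-zF'(z)=m/m_2+\tilde O(p^{-1/2}).$$
It follows that $F'(z)<0$. If $z\le z_0$, concavity would give $F(z)\ge F(z_0)\ge\zeta$, which is impossible. So $z>z_0$, and (10) with $F(1)=0$ yields $m=1+\tilde O(p^{-1/2})$. By (11), the matrix $Z_0=M^{-2}/(s^2m_2)$ satisfies
$$x_i^\top Z_0x_i=y_i+\tilde O(p^{-1/2}),$$
and its eigenvalues are moderate.

**An exact fit.** We add a linear correction, following Saunderson et al. (2013). Let $d_i=x_i/\|x_i\|$ and $T_i=d_id_i^\top-I/p$. Define the symmetric matrix $E$ by
$$(I+E)_{ij}=\langle T_i,T_j\rangle=d_j^\top T_id_j=(d_i^\top d_j)^2-1/p.$$
All entries of $E$ are $\tilde O(1/p)$. Therefore
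$$\|E\|_{\infty\to\infty}=\tilde O(1),\qquad(E^2)_{ii}=\tilde O(1/p). \tag{12}$$
Fix $i\ne j$ and condition on $d_i,d_j$. The terms $E_{il}E_{lj}$ with $l\ne i,j$ are independent, with mean $2E_{ij}/(p(p+2))$. They are bounded by one, and by $\tilde O(p^{-2})$ with very high probability. Truncation and Hoeffding's inequality give $(E^2)_{ij}=\tilde O(p^{-3/2})$. Hence $\|E^2\|_{\infty\to\infty}=\tilde O(p^{-1/2})$, and $(I+E)^{-1}=(I-E)(I-E^2)^{-1}$ has $\infty\to\infty$ norm $\tilde O(1)$.

Given $y'$, put $e_i=(y_i'-x_i^\top Z_0x_i)/\|x_i\|^2$ and $\beta=(I+E)^{-1}e$. Then $Z=Z_0+\sum_i\beta_iT_i$ fits $y'$ exactly. Moreover,
$$\Big\|\sum_i\beta_iT_i\Big\|\le\|\beta\|_\infty\Big(\Big\|\sum_id_id_i^\top\Big\|+\frac kp\Big)=\tilde O(p^{-1/4}),$$
so $Z\succeq0$. ∎

### B.2 Small Positive Entries

**Lemma B.1.** *Fix $\gamma>\eta>0$, and put $p=\lceil\gamma k\rceil$ and $\theta=1/\log k$. Let $y\in[0,1]^k$ be a deterministic sequence of vectors such that $\sum_iy_i/k$ is bounded away from zero, $H(y)/k\to\eta$, and only $o(k)$ entries lie in $(0,\theta)$. With $x_i$ as above, with very high probability there is $Z\succeq0$ such that $x_i^\top Zx_i=y_i$ for all $i$.*

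*Proof.* Let $J=\{i:y_i<\theta\}$. There are at most $H(y)$ zero entries, so $|J|\le(\eta+o(1))k$. Hence the least singular value of $(x_i)_{i\in J}$ is bounded below by a constant with very high probability.

Let $U$ be the span of these vectors, let $(f_i)_{i\in J}$ be their dual basis in $U$, and put $Z_1=\sum_{i\in J}y_if_if_i^\top$. This matrix fits $y$ on $J$, and it has norm $O(\theta)$ and rank $o(k)$. By (9), $x_j^\top Z_1x_j=o(\theta)$ for all $j\notin J$.

The residual $\tilde y_j=y_j-x_j^\top Z_1x_j$ therefore vanishes on $J$ and lies in $[\theta/2,1]$ elsewhere. Since $\|\tilde y-y\|_\infty\le\theta$, we have $H(\tilde y)/k\to\eta$. Given $(x_i)_{i\in J}$, the residual is independent of the components of the other vectors in $U^\perp$. As in the treatment of zero entries in B.1, Proposition 2.4 gives $Z_2\succeq0$ that is supported on $U^\perp$ and fits $\tilde y$. Take $Z=Z_1+Z_2$. ∎

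## Appendix C: Proofs of the Sharp Results

### C.1 Proof of Theorem 2.5

**Proof of (2).** For a uniform unit vector $d$ and a symmetric matrix $Q$,
$$\mathbb E\langle dd^\top,Q\rangle^2=\frac{2\|Q\|_F^2+(\operatorname{Tr}Q)^2}{p(p+2)}.$$
Summing over an orthonormal basis of the span of the earlier atoms gives
$$\mathbb E[\delta_i^2\mid d_1,\dots,d_{i-1}]\ge1-\frac1p-\frac{2(i-1)}{p^2}.$$
Since $\delta_i^2\in[0,1]$, Azuma's inequality yields (2).

**Parts (b) and (c).** If $k\le p\log^2p$, then $\kappa=(1-o(1))k$ and $\log k=(1+o(1))\log p$. For larger $k$, we have $\kappa\ge k/3$ and $\log k\le2\log p$. In both cases the hypothesis of (b) gives $\kappa\ge(8+\varepsilon/2)(p+1)\log k$, and (8) applies. For (c), use Theorem 2.3 with $\kappa\ge(3/16-o(1))p^2$ and $\log k\le2\log p$.

**Part (a).** We prove the conclusion whenever $(1+\varepsilon')k/(8\log k)\le p\le k$ for a fixed $\varepsilon'>0$. This covers (a).

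Write $d_i=x_i/\|x_i\|$, and define $T_i$ and $E$ as in B.1. The maximizers of (1) depend on $G$ only through the scores, and are unchanged when a constant is added to all scores. We may thus replace $c_i$ by $\langle G,T_i\rangle$. Given the $x_i$, this vector has covariance $I+E$. So we may take $c=(I+E)^{1/2}g$, where $g$ is standard Gaussian and independent of the $x_i$.

Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$, the conditional variance of $c_i-g_i$ is at most $(E^2)_{ii}$. By (12), $\|c-g\|_\infty=\tilde O(p^{-1/2})$.

Let $j$ be the index of the largest $g_i$, and put $y_i=g_j-g_i$. Standard extreme value theory gives, with high probability, $g_j^2=(2+o(1))\log k$ and $y_i\in[1/\log k,\log k]$ for all $i\ne j$. Also,
$$H(y)\le\sum_i\Big(1-\sqrt{1-g_i/g_j}\Big)^2=\frac1{g_j^2}\sum_i\frac{g_i^2}{\big(1+\sqrt{1-g_i/g_j}\big)^2}=(1+o(1))\frac k{8\log k}.$$
For the last step, the denominators are $4+o(1)$ when $|g_i|\le(\log k)^{1/4}$. The other denominators are at least one, and the corresponding $g_i^2$ sum to $o(k)$ with high probability.

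Apply Proposition 2.4 conditionally on $g$, with $y_i'=\|x_i\|^2(c_j-c_i)$. It gives $Z\succeq0$ with $d_i^\top Zd_i=c_j-c_i$. Every feasible $B=\sum_i\beta_id_id_i^\top$ has $\sum_i\beta_i=1$, so
$$c_j-c^\top\beta=\sum_{i\ne j}\beta_i(c_j-c_i)=\langle Z,B\rangle\ge0. \tag{13}$$
Thus atom $j$ is a maximizer. The proposition also covers all small perturbations of the numbers $c_j-c_i$ with $i\ne j$, so the sum in (13) stays nonnegative under these perturbations. It can therefore vanish only if $\beta_i=0$ for all $i\neq j$. ∎

### C.2 Proof of Theorem 3.1

The lower bound in (a) is Theorem 2.3 with $\kappa=k$. In (b), rescale so that $\bar c-c\in[0,1]$, and put $\eta=\eta(\bar c-c)$. Exactness implies $\operatorname{val}\le\bar c$. By Lemmas 2.1 and A.1, this has exponentially small probability when $q+1\le(\eta-\varepsilon)k$.

For the upper bounds, use the random relaxation
$$\mathcal K=\Big\{\beta:\ \sum_i\beta_i=1,\ \sum_i\beta_ix_ix_i^\top\succeq0\Big\}.$$
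It has size $p$, since the $x_ix_i^\top$ are almost surely linearly independent when $k\le p(p+1)/2$. As in (13), it is exact whenever some $Z\succeq0$ fits $y_i=\max_jc_j-c_i$.

In case (a), take $p=\lceil(1+\varepsilon)k/(8\log k)\rceil$. The hypotheses of Proposition 2.4 were checked in C.1.

In case (b), take $p=\lceil(\eta+\varepsilon)k\rceil$. We have $\max_jc_j\to\bar c$, so $\sum_iy_i/k\to\mathbb E(\bar c-c)>0$ and $H(y)/k\to\eta$ in probability. If $\Pr[c=\bar c]>0$, the maximum equals $\bar c$ with high probability, and the fraction of entries in $(0,\theta)$ tends to zero. Otherwise even the fraction in $[0,\theta)$ tends to zero. So Lemma B.1 applies.

In both cases, averaging over the $x_i$ gives a fixed relaxation that is exact with high probability. ∎

### C.3 Proof of Theorem 3.2

Rescale so that $y\in[0,1]$, put $\eta=\eta(y)$, and fix $\varepsilon\in(0,\eta)$.

**Upper bound over the reals.** By Hoeffding's inequality, with high probability all $N$ columns satisfy the hypotheses of Lemma B.1, with common rates of convergence. Take $\gamma=\eta+\varepsilon$ and use the same vectors $x_i$ for all columns. Since $N\le k^{O(1)}$, a union bound gives $Y_{ij}=x_i^\top Z_jx_i$ with all $Z_j\succeq0$.

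**Lower bound over the complex numbers.** Suppose that $Y_{ij}=\langle B_i,Z_j\rangle$ with factors of size $q=\lfloor(\eta-\varepsilon)k\rfloor$, padding smaller factors with zeros. Take $\tau$ from Lemma A.1. Choose an integer $R$ and $\delta\in(0,1)$ with $R^{-1/2}+4\delta\le\tau/2$. We approximate the cone of the $B_i$ by a member of a small fixed family.

First we reduce the rank. Let $B_i'=\sum_{r=1}^Rb_{ir}b_{ir}^*$, where the $b_{ir}$ are independent circular complex Gaussians with covariance $B_i/R$. Then $Y'_{ij}=\langle B_i',Z_j\rangle$ has mean $Y_{ij}$ and variance $\operatorname{Tr}((B_iZ_j)^2)/R\le1/R$. Fix a realization with
$$\sum_{i,j}|Y'_{ij}-Y_{ij}|\le R^{-1/2}kN.$$
Write the $q\times Rk$ matrix with columns $b_{ir}$ as $TU$, where $T$ is square and $UU^*=I_q$. Put $Z_j'=T^*Z_jT$. Then $Y'_{ij}$ is the sum of the $i$-th group of $R$ diagonal entries of $U^*Z_j'U$. In particular, $\sum_j\operatorname{Tr}Z_j'=\sum_{i,j}Y'_{ij}\le2kN$.

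Next we discretize. The operator-norm unit ball of complex $q\times Rk$ matrices contains a $\delta$-net with at most $(3/\delta)^{2Rk^2}$ elements. Each element defines a cone of size $q$ by grouping its columns as above. If $\tilde U$ is an element within $\delta$ of $U$, then $U^*Z_j'U-\tilde U^*Z_j'\tilde U$ has nuclear norm at most $2\delta\operatorname{Tr}Z_j'$. This also bounds the $\ell_1$ norm of its diagonal.

The $\ell_1$ distances from the columns of $Y$ to the cone of $\tilde U$ therefore sum to at most $(R^{-1/2}+4\delta)kN\le\tau kN/2$. So at least half of the columns are within $\tau k$ of this cone. The net does not depend on $Y$, and the columns are independent. By Lemma A.1, the probability that this happens for some element of the net is at most
$$(3/\delta)^{2Rk^2}\;2^N\,e^{-\tau kN/2},$$
which tends to zero because $k\to\infty$ and $N/k\to\infty$. The complex psd rank is at most the real one, so both have the stated limit. ∎
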